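# Recovering the Polytope Structure of a Dataset through Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer ReLU network with negative output weights has a convex polyhedral decision region. Lee, Mammadov and Ye train and compress such networks to count the faces of a class, with no guarantee that training succeeds or that the count is right. We give both guarantees for every convex polytope in every dimension $d\ge2$, with no margin between the classes. Above a width that depends on neither the sample size $n$ nor the target accuracy, plain gradient flow on both layers from a random start has test error $O(t^{-1/2}+\log n/n)$ at time $t$. Every large neuron aligns with a face, and magnitude pruning followed by removal of duplicates leaves exactly one neuron per face. Under further population training, the slopes of these neurons become proportional to the square roots of the weighted face areas. Applied in stages, the method recovers a polytope-basis cover with the fewest possible faces for nested, non-convex datasets.

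## 1. Introduction

Decision regions of ReLU networks are polyhedral, so the shape of a dataset constrains the architectures that can classify it. Lee, Mammadov and Ye (2024) showed that $m$ hidden neurons suffice for a convex polytope with $m$ faces, and that three layers suffice for a signed family of polytopes. They also used this correspondence backwards. They train a sign-constrained network, remove redundant neurons, and report the survivors as the faces of the class. In their experiments, independent runs returned nearly the same faces.

This backward use has little theory behind it. Their Theorem D.3 assumes exactly one neuron per face, already parallel and close to that face. It produces a loss-decreasing path, which gradient descent need not follow. They leave open whether the resulting cover is optimal.

General convergence results do not fill this gap. Kernel analyses need a width that grows as the margin shrinks. Mean-field results assume that the flow converges. Implicit-bias results begin after the data have been fitted (see Appendix A). We therefore ask: *if one class is a polytope, does training from a random start find it, and does the trained network reveal its faces?*

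We answer both parts affirmatively, using the architecture and sign condition of Lee et al. Our contributions are the following.

- **Global convergence at fixed width.** Below a loss level that does not depend on the width, the population loss has no critical points (Theorem 3.1). Gradient flow from a random start reaches that level and then learns the polytope at the optimal statistical rate, up to a logarithm (Theorem 3.4). No regularization, noise or layerwise schedule is used.
- **Exact recovery of the faces.** Every large neuron aligns with a face, and pruning returns exactly $m$ neurons (Theorem 3.5). The pruned network has an explicit normalized limit that does not depend on the initialization (Theorem 3.6).
- **Optimal covers of nested datasets.** Training one network per polytope recovers a cover with the least total number of faces (Theorem 3.8).

## 2. Preliminaries

**Notation.** Let $d\ge2$ and $\sigma(u)=\max\{u,0\}$. We identify $w\in\mathbb R^{d+1}$ with the affine function $w(x)=\langle w,(x,1)\rangle$. We write $\nabla w$ for its linear part and, if $w\neq 0$, put $\hat w=w/\|w\|$.

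The positive class is a bounded polytope with nonempty interior,
$$P=\{x:\ell_j(x)\le0\text{ for all }j\in[m]\},\qquad\|\ell_j\|=1 .$$
It has exactly $m$ faces (facets) $\Gamma_j=P\cap\{\ell_j=0\}$, with outer unit normals $e_j$. Put $D(x)=\max_j\ell_j(x)$.

**Assumption 2.1.** The input distribution $\mu$ is supported in a closed ball $B$. It has a bounded density $\rho$, which is bounded away from zero on a neighborhood of $P$. The label is $1$ on $P$ and $0$ elsewhere.

Let $R=\max_{x\in B}\|(x,1)\|$.

**Network architecture.** Fix $\lambda>0$. A network of width $N$ with parameters $\theta=(v_k,w_k)_{k\in[N]}$ is
$$\mathcal T(x)=\lambda-F(x),\qquad F=\sum_{k=1}^NF_k,\qquad F_k(x)=v_k\,\sigma(w_k(x)).\tag{1}$$
We call $\theta$ *admissible* if $v_k\ge\|w_k\|$ for all $k$. This is the initialization condition of Lee et al., with the sign of $v_k$ reversed and equality allowed. For admissible $\theta$, the function $F$ is convex and nonnegative.

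The *slope* of neuron $k$ is $a_k=v_k\|w_k\|$, and $A=\sum_ka_k$. Thus $\|w_k\|^2\le a_k\le v_k^2$. The test error is $\operatorname{err}=\mu(P\,\triangle\,\{\mathcal T>0\})$.

**Loss and training.** The training measure $\nu$ is either $\mu$ or the empirical measure of a sample. Up to an additive constant, the binary cross entropy is
$$E=E_++E_-,\qquad E_+=\int_P\varphi_+(F)\,d\nu,\qquad E_-=\int_{P^c}\varphi_-(F)\,d\nu,\tag{2}$$
where
$$\varphi_+(u)=\log(1+e^{u-\lambda})-\log(1+e^{-\lambda}),\qquad\varphi_-(u)=\log(1+e^{\lambda-u}).$$
For $N\ge m$, the infimum of $E$ over admissible parameters is $0$.

Let $r=\varphi_+'(F)$ on $P$ and $r=\varphi_-'(F)$ off $P$. A *gradient flow* is a locally absolutely continuous curve such that, for almost every $t$,
$$\dot v_k=-\int r\,\sigma(w_k)\,d\nu,\qquad\langle\dot w_k,g\rangle=-v_k\int r\,s_k\,g\,d\nu\quad\text{for all affine }g.\tag{3}$$
Here $s_k(x)\in[0,1]$ equals $1$ where $w_k(x)>0$ and $0$ where $w_k(x)<0$. Our results hold for every such curve. Gradient flows exist for all time, preserve admissibility, and satisfy $\dot E=-\|\dot\theta\|^2$ (Lemma C.1).

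**Samples.** Consider the subsets of $\mathbb R^d$ defined by formulas of bounded length in $+,\times,\exp,<$ and real parameters. We fix the length bound, in terms of $N,m,d$, so that this family contains the superlevel sets of the finitely many parametrized integrands used below.

We call $\nu$ *$\xi$-accurate* if $\frac12\mu(S)-\xi\le\nu(S)\le2\mu(S)+\xi$ for every set $S$ in the family. Integrating over levels gives, for each of these integrands $f\ge0$,
$$\tfrac12\int f\,d\mu-\xi\sup_Bf\;\le\;\int f\,d\nu\;\le\;2\int f\,d\mu+\xi\sup_Bf.\tag{4}$$

The measure $\mu$ is $0$-accurate. The family has finite VC dimension, because the real exponential field is o-minimal (Wilkie, 1996) and definable families in o-minimal structures are VC classes (Laskowski, 1992). By the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1), the empirical measure of $n$ independent points is $\xi$-accurate with probability at least $1-n^{-2}$, where
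$$\xi=C_{N,m,d}\,\frac{\log n}{n}.$$

**Constants.** Constants $c,C,c_0,C_0,\dots$ depend only on $P$, $\lambda$, and the ball, neighborhood and density bounds in Assumption 2.1. They do not depend on $N$. The symbols $\lesssim$ and $\gtrsim$ may also hide dependence on $N$ and on an upper bound for $\|\theta(0)\|$. They never hide dependence on $t$ or $n$.

## 3. Main Contributions

We first show that training converges. We then identify what it converges to, and finally treat non-convex datasets.

### 3.1 Convergence from Random Initialization

The loss is not convex, and for $\nu=\mu$ it has no admissible minimizer. Nevertheless, its low sublevel sets contain no traps.

**Theorem 3.1.** *There are constants $\varepsilon_0,c_0\in(0,1)$, independent of $N$, with the following property. Let $\theta$ be admissible and $\nu$ be $\xi$-accurate. If $E\le\varepsilon_0$, $\xi\le c_0E$ and $\xi A\le c_0$, then every velocity allowed by (3) satisfies*
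$$\|\dot\theta\|\,\|\theta\|\ge c_0E.\tag{5}$$

*Proof sketch.* Convexity of $F$ confines the loss on the negative class to a layer of thickness $O(E)$ around $P$. If $F$ is large on almost all of this layer, then shrinking all weights reduces the loss. Otherwise $F$ is moderate somewhere above a face $\Gamma_j$, and we add a multiple of $\ell_j$ to the neurons nearly parallel to $\ell_j$. This gains order $E$ along the face and loses only order $E^2$ at its boundary. The full proof is in Appendix B.1. ∎

To reach the level $\varepsilon_0$, we need some neurons that start near each face.

**Definition 3.2.** Let $\delta\in(0,1)$ and $C_*\ge1$ be the constants chosen in Appendix B.2. A neuron with $w_k\ne0$ is a *ticket for $\Gamma_j$* if $\|\hat w_k-\ell_j\|<\delta$ and $\max_P\hat w_k<-\delta/10$. An admissible $\theta\ne0$ is *well seeded* if
$$\sum_{k\text{ ticket for }\Gamma_j}\|w_k\|^2\;\ge\;C_*\big(\|\theta\|^2\big)^{\frac{d-1}{d+1}}\qquad\text{for all }j\in[m].\tag{6}$$

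The exponent in (6) is less than one. The tickets may therefore carry a vanishing fraction of the weight, and the other neurons may point anywhere.

**Example 3.3 (Random initialization).** Draw the pairs $(v_k,w_k)$ independently from a fixed law of bounded support, with $v\ge\|w\|>0$ and with $\hat w$ of full support on the sphere. The ticket directions for $\Gamma_j$ form an open set, which contains the normalization of $\ell_j-\delta/4$.

By Hoeffding's inequality, the left side of (6) is of order $N$ for every $j$, with probability $1-e^{-\Omega(N)}$. The right side is $o(N)$. Hence there is $N_0$ such that, for $N\ge N_0$, the initialization is well seeded with probability $1-e^{-\Omega(N)}$. The threshold $N_0$ depends only on the initialization law and on the constants $\delta,C_*$ and the polytope.

**Theorem 3.4.** *Let $\theta(0)$ be well seeded, or admissible with $E\le\varepsilon_0$. There are $t_*\lesssim1$ and $\xi_*\gtrsim1$ such that, if $\nu$ is $\xi$-accurate with $\xi\le\xi_*$, every gradient flow satisfies*
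$$E(t)+\operatorname{err}(t)+\max_j\min_k\|\hat w_k(t)-\ell_j\|\;\lesssim\;t^{-1/2}+\xi\qquad\text{for all }t\ge t_*.$$
*For $\nu=\mu$ we also have $E(t)\gtrsim t^{-1/2}$.*

The proof is in Appendix B.2. With Example 3.3, it shows that one fixed width gives test error $O(t^{-1/2}+\log n/n)$ for all large $n$, without early stopping.

The statistical rate is optimal up to the logarithm. Moving one face by $1/n$ changes the labels on a set of measure of order $1/n$, and the sample misses that set with constant probability.

Movement of the directions is essential. If they are frozen and some $\ell_j$ is not among them, Lemma C.5(d) bounds the population loss away from zero.

### 3.2 Recovering the Faces

Small loss alone does not reveal $m$. A neuron whose hyperplane touches $P$ only at a vertex can be arbitrarily large at no cost. The next theorem shows that training does not produce such neurons.

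*Pruning at time $t$* consists of two steps:

1. Discard every neuron with $\|w_k\|<t^{1/4}/\log t$.
2. Among the rest, keep any maximal set whose directions are pairwise more than $1/\log t$ apart.

This rule uses no knowledge of $P$ or $m$.

**Theorem 3.5.** *In Theorem 3.4, $t_*$ can be chosen so that the following hold for $t_*\le t\le1/\xi$, where $1/0=\infty$.*

1. *Every face has a neuron with $\|\hat w_k-\ell_j\|\lesssim t^{-1/2}$ and $\|w_k\|\gtrsim t^{1/4}$.*
2. *Every neuron satisfies $\min_j\operatorname{dist}(w_k,\mathbb R_+\ell_j)\lesssim t^{\frac14-\frac1{2d+4}}$.*
3. *Pruning leaves exactly $m$ neurons, one for each face, with $\|\hat w_k-\ell_j\|\lesssim t^{-\frac1{2d+4}}\log t$. The pruned network has $E\le\varepsilon_0$.*

The proof is in Appendix B.3. For example, pruning at $t=\sqrt n$ returns the true number of faces once $n$ is large.

By item 3, Theorem 3.4 applies again to a network pruned at any fixed time $t\ge t_*$. Fine-tuning it on a large sample locates every face to within $O(\log n/n)$. By Lemma C.5(d), no admissible network with fewer than $m$ neurons can drive the population loss to zero. Training has thus produced a trainable subnetwork of the least possible width. This gives one precise form of the link with lottery tickets that Lee et al. anticipated.

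The limit of the pruned network can be computed exactly. Define
$$c_\lambda=\int_0^\infty\min\{\varphi_+,\varphi_-\}\,du,\qquad\mathcal A_j=\frac1{\|\nabla\ell_j\|}\int_{\Gamma_j}\rho\;d\mathcal H^{d-1}.$$

**Theorem 3.6.** *Let $\nu=\mu$, with $\rho$ continuous near $\partial P$. Start from any admissible network of width $m$ with $E\le\varepsilon_0$. Then, after relabeling the neurons,*
$$\frac{v_j(t)\,w_j(t)}{\sqrt t}\;\longrightarrow\;2\sqrt{c_\lambda\mathcal A_j}\;\ell_j\qquad\text{for every }j\in[m].$$

The proof is in Appendix B.4. The limit depends on neither the initialization nor the width before pruning. The explicit construction of Lee et al. weights each face by its area, whereas training selects the square root of the weighted area.

### 3.3 Polytope-Basis Covers of Nested Datasets

A *polytope-basis cover* is a finite family of convex polytopes, each carrying a sign, such that the signed number of members containing a data point is positive exactly on the positive class. Algorithm 4 of Lee et al. finds its members one at a time, using a class-weighted loss. The next result shows that such weighting makes the network ignore holes.

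**Proposition 3.7.** *Change the labels arbitrarily on a compact set $Z\subset\operatorname{int}P$, and multiply the loss of label $0$ by a weight $\omega>0$. Define $E_+$ as the loss on $P$ minus its value at $F=0$, and let $r$ be the derivative of the weighted loss with respect to $F$. If $\omega$ is small enough, then Theorems 3.1, 3.4 and 3.5 remain true, with constants depending also on $Z$ and $\omega$. The error is still measured against $P$.*

Now let $P_1,\dots,P_h$ be polytopes with $m_1,\dots,m_h$ faces and $P_{i+1}\subset\operatorname{int}P_i$. Label a point $1$ if it lies in an odd number of them. Let $\mu$ satisfy the density conditions of Assumption 2.1 for $P_1$.

Starting from $\Omega_1=B$, stage $i$ of our procedure is as follows.

1. Draw $n$ fresh points from $\mu$ conditioned on $\Omega_i$. Stop if they all have the same label. Swap the labels if $i$ is even.
2. Train a random network of width $N$ with weight $\omega$ until time $t$, and prune it.
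3. Set $\Omega_{i+1}=\{x\in B:\hat w_k(x)\le-1/\log t\text{ for every kept }k\}$.

**Theorem 3.8.** *Fix $p>0$. Choose $\omega$ small enough, and then $N$, $t$, $n$ large enough, in this order. With probability at least $1-p$, the procedure returns exactly $h$ networks, and the $i$-th has exactly $m_i$ neurons. After fine-tuning for time $t'$, their directions are within $O(t'^{-1/2}+\log n/n)$ of the faces of $P_i$. The polytopes $P_i$, with alternating signs, form a polytope-basis cover with the least possible total number of faces.*

Both results are proved in Appendix B.5.

## 4. Conclusion

When a class is a convex polytope, training a sign-constrained ReLU network measures its geometry correctly. A fixed width suffices for every sample size and accuracy. The trained weights determine the number and positions of the faces and, after pruning and population training, their weighted areas. The same mechanism recovers optimal covers of nested datasets.

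**Limitations and future work.** Our constants are not explicit. For uniformly random directions, a ticket has probability exponentially small in $d$, so our argument needs a width at least exponential in $d$. We treat continuous time and a fixed output bias, and our pruning rule differs from the compression algorithm of Lee et al. Theorem 3.6 is proved only at width $m$. Covers that are not nested, and joint training of three-layer networks, remain open.

---

# Appendix

**A.** Related Works  **B.** Proofs  **C.** Additional Lemmas

## A. Related Works

**Polytopes and convex networks.** The network (1) is input convex in the sense of Amos et al. (2017) and is related to the polytope machine of Kantchelian et al. (2014). Keeping its signs fixed through the conservation law of Du et al. (2018) is an idea of Lee et al. (2024). Specialized algorithms learn polytopes in fixed dimension (Blumer et al., 1989) or with a margin (Patel and Vempala, 2026). In high dimension the distribution-free problem is cryptographically hard (Klivans and Sherstov, 2009). Our question is what ordinary network training does.

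**Convergence in classification.** Global guarantees are known for special geometries, including linearly separable data (Brutzkus et al., 2018), orthogonal subspaces (Long et al., 2020) and XOR (Glasgow, 2024). The kernel analysis of Ji and Telgarsky (2020) needs a width polynomial in an inverse margin. The mean-field theorems of Chizat and Bach (2018) and Petit et al. (2026) concern infinite width and assume convergence of the flow.

Lyu and Li (2020) and Chatterji et al. (2021) use inequalities resembling (5) once the average loss is below order $1/n$. At that level all training points are already classified correctly. Our inequality starts at a constant loss level.

**Recovery of hidden directions.** The closest results concern regression on a teacher network. Zhou et al. (2021) and Chizat (2022) prove local gradient inequalities. Zhou and Ge (2024) recover the teacher at a width independent of the accuracy, using Gaussian inputs, decreasing weight decay and a separate convex stage. Marion and Berthier (2023) treat one-dimensional step functions with two time scales. Li et al. (2026) treat two teacher and two student neurons.

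**Our contributions.** To our knowledge, no earlier result shows that unmodified gradient flow at a fixed finite width learns an arbitrary polytope without a margin, or that it identifies the faces. We borrow three ideas. Building a descent direction from the neurons near a target direction follows Zhou et al. (2021). Squared distance to a set of correct weights is the classical perceptron potential. The word "ticket" comes from Frankle and Carbin (2019). The new ingredients are the description of low-loss networks in Lemma C.5, the comparison of time scales in Appendix B.2, and the potential in Appendix B.3.

## B. Proofs

The lemmas of Appendix C are proved independently of the theorems. Apart from Appendix B.4, all arguments use only the smoothness of the loss, the bound $|r|\le1$, and the following two properties.

Off $P$,
$$c\,e^{-F}\le-r\le Ce^{-F},\qquad c\,e^{-F}\le\varphi_-(F)\le Ce^{-F}.\tag{7}$$
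On $P$, writing $J=\int_PF\,d\nu$,
$$cJ\le E_+\le J,\qquad\int_Pr\,s_k\,g\,d\nu\ge c\int_Ps_k\,g\,d\nu.\tag{8}$$
The last inequality is asserted when $w_k\ne0$ and $g$ is affine and nonnegative on $P\cap\{w_k\ge0\}$. When $w_k=0$ we use it only for $g=0$.

Both properties follow from $\varphi_-'(u)=-(1+e^{u-\lambda})^{-1}$ and $r_0\le\varphi_+'(u)\le1$ for $u\ge0$, where $r_0=(1+e^\lambda)^{-1}$.

For a set $I$ of neurons, write $F_I=\sum_{k\in I}F_k$ and $p_I=\sum_{k\in I}a_ks_k$. To apply (4) to an integrand containing $p_I$, we bound $s_k$ by the indicator of $\{w_k>0\}$ or of $\{w_k\ge0\}$. The two resulting versions of $p_I$ agree $\mu$-almost everywhere.

Let $P^\circ=\{w:w\le0\text{ on }P\}$, a closed convex cone. Put $\eta_k=\sigma(\max_P\hat w_k)$, with $\eta_k=0$ if $w_k=0$.

### B.1 Proof of Theorem 3.1

We may assume $E>0$. Take $\varepsilon_0\le\varepsilon_1$ and apply Lemma C.5 with $\varepsilon=E$. Its part (b) gives
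$$e^{-F(x)/2}\le e^{1/2}\,e^{-\ell_i(x)/(2C_1\varepsilon)}\qquad(x\in B,\ i\in[m]).\tag{9}$$
We first choose a small $\kappa>0$ and a large $L\ge1$, then constants $\gamma,H,K$, and finally $\varepsilon_0$ and $c_0$.

**Case 1: $F>L$ on $B\cap\{D\ge\kappa\varepsilon\}$.** The set $B\cap\{0<D<\kappa\varepsilon\}$ has volume at most $C\kappa\varepsilon$. On the rest of $B\setminus P$ we have $(1+F)e^{-F}\le Ce^{-L/4}e^{-F/2}$. By (9) and (4),
$$\int_{P^c}(1+F)e^{-F}d\nu\le C\big(\kappa+e^{-L/4}+c_0\big)\varepsilon .$$
When the bracket is small, (7) gives $E_-\le\varepsilon/2$. Then $J\ge E_+\ge\varepsilon/2$, and (8) with $g=w_k$ gives $\int_PrF\,d\nu\ge c\varepsilon$.

Make the bracket small enough that also $\int_{P^c}|r|F\,d\nu\le c\varepsilon/2$. This fixes $\kappa$ and $L$. Now
$$\sum_k\langle\dot w_k,w_k\rangle=-\int rF\,d\nu\le-c\varepsilon/2,$$
and Cauchy–Schwarz gives (5).

**Case 2: some $z\in B$ and $j$ satisfy $\ell_j(z)\ge\kappa\varepsilon$ and $F(z)\le L$.** Choose $\gamma\in(0,1)$ with $(1-\gamma)\kappa-\gamma C_0\ge\kappa/2$. Choose $H\ge1$ with $H\min_i\|\nabla\ell_i\|\ge C_1(2L+4)$. Let $K$ and $I$ be given by Lemma C.5(c). By (3),
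$$\|\theta\|\,\|\dot\theta\|\;\ge\;\sum_{k\in I}\|w_k\|\,\langle\dot w_k,\ell_j\rangle\;=\;-\int r\,\ell_j\,p_I\,d\nu.\tag{10}$$
The contribution of $P$ to the right side is nonnegative, by (8) with $g=-\ell_j$. We estimate the contributions of $\{\ell_j>0\}$ and of $\{\ell_j<0\}\setminus P$.

*The gain on $\{\ell_j>0\}$.* Consider the prism of points
$$x(y,\tau)=(1-\gamma)z+\gamma y+\tau e_j,\qquad y\in\Delta_j',\quad0\le\tau\le H\varepsilon .$$
On it, $\ell_j\ge\kappa\varepsilon/2+\tau\|\nabla\ell_j\|$. By Lemma C.5(b) and convexity of $D$, also $D\le(C_1(1+L)+H)\varepsilon$. So for small $\varepsilon_0$ the prism lies in the neighborhood of $P$ where $\rho\ge c$.

Lemma C.5(c) gives $F-F_I\le L+2$ on the prism. At $\tau=0$, convexity gives $F_I\le F\le L$. At $\tau=H\varepsilon$, Lemma C.5(b) gives $F\ge2L+3$, and hence $F_I\ge L+1$. Since $\partial_\tau F_I\le p_I$ almost everywhere,
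$$\int_0^{H\varepsilon}p_Ie^{-F}d\tau\ge e^{-L-2}\big(e^{-L}-e^{-L-1}\big).$$
The base of the prism has area at least $c\gamma^{d-1}$. Integrate over the base and apply (4). For small $c_0$,
$$\int_{\{\ell_j\ge\kappa\varepsilon/2\}}p_Ie^{-F}d\nu\ge c-\xi A\ge c/2 .$$
By (7), the region $\{\ell_j>0\}$ contributes at least $c_1\varepsilon$ to (10), where $c_1>0$ does not depend on $\varepsilon_0$ or $c_0$.

*The loss on $\{\ell_j<0\}\setminus P$.* Let $x\in B$ lie in this region, with $p_I(x)>0$. Then $-RK\varepsilon\le\ell_j(x)<0$, and $\ell_i(x)>0$ for some $i\ne j$. For small $\varepsilon_0$, the faces $\Gamma_i$ and $\Gamma_j$ are not parallel, because beyond an opposite parallel face we have $\ell_j\le-c$.

For each non-parallel $i$, fix a unit vector $e$ with $\partial_e\ell_i=0$ and $\partial_e\ell_j>0$. For small $\varepsilon_0$, we have $\partial_e\hat w_k\ge c$ for all $k\in I$. Write $e^{-F}\le e^{-F_I/2}e^{-F/2}$ and apply (9) to the second factor. Integrating first along $e$, by Lemma C.3(a), we obtain
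$$\int_{\{\ell_i>0\}}p_Ie^{-F}d\mu\le C\varepsilon .$$
By (4) and (7), the region contributes at least $-CK\varepsilon(\varepsilon+\xi A)$ to (10). This is at least $-c_1\varepsilon/2$ when $\varepsilon_0$ and $c_0$ are small, which proves (5). ∎

### B.2 Proof of Theorem 3.4

Let $M=\|\theta(0)\|^2$ and $\alpha=2/(d+1)<1$. The first two steps show that a well-seeded flow reaches $E\le\varepsilon_0$ by time
$$t_0=C_2M^{1-\alpha}.$$
The point is that the neurons cutting into $P$ are pushed out sooner than the tickets can be displaced.

Step 2 determines a small constant $q_0$ and the constant $C_2$, independently of $\delta$ and $C_*$. We then choose $\delta$, and finally $C_*\ge\max\{1,C_2\}$.

Condition (6) implies $M\ge C_*M^{1-\alpha}$, so $M\ge1$ and $t_0\le M$. By Lemma C.6, $A\le CM$ on $[0,t_0]$. Take $\xi_*$ so small that $\xi A\le1$ on this interval and $\xi\le q_0/2$. Define
$$q=\int_{P^c}e^{-F}d\nu,\qquad q_k=\int_{P^c}s_ke^{-F}d\nu\le q .$$
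Lemma C.3(b) gives a bound that is independent of the width:
$$\sum_ka_kq_k\le C\qquad\text{on }[0,t_0].\tag{11}$$

**STEP 1: the tickets keep $q\le q_0$ on $[0,t_0]$.** Call an initial ticket *intact* until the first time at which
$$\|w_k(t)-w_k(0)\|=\frac{\delta}{10R}\|w_k(0)\|,$$
and *broken* afterwards. An intact ticket is negative on $P$. By (3) and (7), it satisfies $\|w_k\|\,\|\dot w_k\|\le Ca_kq_k$.

Before a ticket breaks, $\int\|w_k\|\,\|\dot w_k\|\,dt$ reaches at least $\delta\|w_k(0)\|^2/(20R)$. By (11), the tickets broken by time $t_0$ therefore satisfy
$$\sum_{\text{broken}}\|w_k(0)\|^2\le Ct_0/\delta\le\tfrac12C_*M^{1-\alpha},$$
provided $C_*$ is large in terms of $C_2$ and $\delta$. So the intact tickets of each face have $\sum\|w_k(0)\|^2\ge C_*/2$.

An intact ticket for $\Gamma_j$ has $v_k\ge\|w_k(0)\|/2$, and $w_k(x)\ge\|w_k(0)\|(\ell_j(x)-2R\delta)$ on $B$. Hence
$$F\ge\tfrac14C_*\,\sigma(\ell_j-2R\delta)\quad\text{on }B,\text{ for every }j.$$
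It follows that $q\le C(\delta+1/C_*)+\xi$. This is at most $q_0$ for small $\delta$ and large $C_*$.

**STEP 2: the loss falls to $\varepsilon_0$.** Suppose that $E>\varepsilon_0$ throughout $[0,t_0]$. For small $q_0$, (7) gives $E_-\le\varepsilon_0/2$, so $J\ge\varepsilon_0/2$. Since $\varepsilon_0$ is a fixed constant, Lemma C.4 yields
$$\sum_ka_k\eta_k^{d+1}\le C(J+\xi A)\le CJ.\tag{12}$$

Let $\pi_k$ be the projection of $w_k$ onto $P^\circ$, and put
$$S=\sum_k\|w_k-\pi_k\|^2,\qquad\text{so that}\qquad\dot S=2\sum_k\langle\dot w_k,w_k-\pi_k\rangle .$$
The affine function $g=w_k-\pi_k$ is at least $w_k$ on $P$. Thus (8) applies, and $s_kg\ge\sigma(w_k)$ on $P$. By Lemma C.4, $|g|\le R\|w_k\|\eta_k$ on $B$. Therefore
$$\dot S\le-cJ+C\sum_ka_kq_k\eta_k .$$
By Hölder's inequality, (11) and (12),
$$\sum_ka_kq_k\eta_k\le\Big(\sum_ka_kq_k\Big)^{\frac d{d+1}}\Big(q\sum_ka_k\eta_k^{d+1}\Big)^{\frac1{d+1}}\le C(q_0J)^{\frac1{d+1}} .$$
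Since $J\ge\varepsilon_0/2$, a small enough $q_0$ gives $\dot S\le-cJ$.

A second use of Hölder's inequality gives
$$S\le\sum_ka_k\eta_k^2\le A^{1-\alpha}\Big(\sum_ka_k\eta_k^{d+1}\Big)^\alpha\le CM^{1-\alpha}J^\alpha .$$
Put $Y=S/M^{1-\alpha}\ge0$. The two lower bounds on $J$ combine to $J\ge c(1+Y^{1/\alpha})$. Hence $\dot Y\le-cM^{\alpha-1}(1+Y^{1/\alpha})$. Integrating over $[0,t_0]$,
$$c\,C_2\le\int_0^\infty\frac{dY}{1+Y^{1/\alpha}}<\infty .$$
This is false for large $C_2$. Since $E$ is nonincreasing, $E(t_0)\le\varepsilon_0$.

**STEP 3: the rate.** If $E(0)\le\varepsilon_0$, take $t_0=0$ instead. By Lemma C.6, $A\le\|\theta\|^2\le M+CN\sqrt t$ for $t\le\xi^{-2}$. So for small $\xi_*$ there is $b\in(0,1]$, with $b\gtrsim1$, such that $\xi A\le c_0$ up to time $t_1=b\xi^{-2}$. We may assume $t_1\ge2t_0+1$.

On $[t_0,t_1]$, as long as $E>\xi/c_0$, Theorem 3.1 gives
$$\frac d{dt}\frac1E=\frac{\|\dot\theta\|^2}{E^2}\ge\frac{c_0^2}{\|\theta\|^2}\gtrsim\frac1{1+\sqrt t}.$$
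Thus $E(t)\lesssim t^{-1/2}+\xi$ on $[2t_0+1,t_1]$. The bound persists after $t_1$, because $E$ is nonincreasing and $t_1^{-1/2}\lesssim\xi$.

By (7), (8) and Markov's inequality, the misclassified set has $\nu$-measure at most $CE$. So $\operatorname{err}\le CE+2\xi$. The bound on directions is Lemma C.5(d), with $\varepsilon$ a large multiple of $t^{-1/2}+\xi$. Finally, for $\nu=\mu$, the same lemma with $\varepsilon=E$ gives $E\ge c/A\gtrsim t^{-1/2}$. ∎

### B.3 Proof of Theorem 3.5

For $t_*\le t\le1/\xi$ we have $E\lesssim t^{-1/2}$, $A\lesssim t^{1/2}$ and $\xi\le t^{-1}$. Let $\varepsilon$ be a fixed multiple of $t^{-1/2}$ that is at least $\max\{E,\xi\}$. After enlarging $t_*$, Lemma C.5 and (9) apply with this $\varepsilon$.

**Item 1.** Lemma C.5(d) gives, for each face, a neuron with $\|\hat w_k-\ell_j\|\le K_0\varepsilon$ and $a_k\ge c/(N\varepsilon)$. By Lemma C.1, $a_k\le v_k^2\le\|w_k\|^2+\|\theta(0)\|^2$. The claim follows for large $t_*$.

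**Item 2.** Fix a neuron and write $w,a,\eta$ for $w_k,a_k,\eta_k$. For a small constant $\zeta\in(0,1)$, define
$$U=\min\Big\{\zeta^2\|w\|^2,\ \operatorname{dist}(w,\mathbb R_+\ell_1)^2,\ \dots,\ \operatorname{dist}(w,\mathbb R_+\ell_m)^2\Big\},\qquad\chi=\frac12-\frac1{d+2}\ge\frac14 .$$
We will prove that, for almost every $t$,
$$U\ge t^\chi\quad\Longrightarrow\quad\dot U\lesssim t^{\chi-1}.\tag{13}$$
Integrating from the last time at which $U\le t^\chi$, or from $t_*$ if there is none, then gives $U\lesssim t^\chi$. This proves item 2, because $\min_j\operatorname{dist}(w,\mathbb R_+\ell_j)^2\le U/\zeta^2$.

Assume $U\ge t^\chi$. Then $a\ge t^\chi$, so Lemma C.4 gives $\eta^{d+1}\le C(J/a+\xi)\lesssim t^{-1/2-\chi}$. That is,
$$\eta\lesssim t^{-1/(d+2)}.\tag{14}$$
For large $t_*$, this keeps $\hat w$ at distance at least $c$ from every $-\ell_i$. So $\beta_i=\operatorname{dist}(\hat w,\mathbb R\ell_i)$ is at least $c\operatorname{dist}(\hat w,\mathbb R_+\ell_i)$. The latter distance is at most $1$, and hence $a\beta_i\ge cU$.

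Let $G_i=\{x\in B:D(x)=\ell_i(x)>0,\ w(x)\ge0\}$. These sets cover the part of $B\setminus P$ where $s_k>0$. On $G_i$, the inequality $F\ge F_k=a\hat w$ and (9) give
$$\big(1+F_k+\ell_i/\varepsilon\big)e^{-F}\le C\exp\Big(-\frac{a|\hat w(x)|}4-\frac{|\ell_i(x)|}{4C_1\varepsilon}\Big).$$
By Lemma C.2 and (4),
$$\int_{G_i}\big(1+F_k+\ell_i/\varepsilon\big)e^{-F}d\nu\le C\Big(\frac\varepsilon{a\beta_i}+\xi\Big).\tag{15}$$
In particular, since $\chi\ge1/4$,
$$\int_{P^c}F_ke^{-F}d\nu\lesssim t^{-1/2-\chi}+t^{-1}\lesssim t^{\chi-1}.\tag{16}$$

For almost every $t$, $\dot U$ equals the derivative of any term that attains the minimum. If that term is $\zeta^2\|w\|^2$, then (13) follows from (16) and Lemma C.6.

Suppose instead that it is $\operatorname{dist}(w,\mathbb R_+\ell_j)^2$. Then $\|\hat w-\ell_j\|\le2\zeta$. For small $\zeta$, this gives $\beta_i\ge c$ for all $i\ne j$. Let $\pi$ be the projection of $w$ onto the ray, so that $\pi\in P^\circ$ and $\|\pi\|\le\|w\|$. By (8), the set $P$ contributes a nonpositive amount to $\dot U=2\langle\dot w,w-\pi\rangle$. Therefore
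$$\dot U\le C\int_{P^c}F_ke^{-F}d\nu+Ca\sum_{i\ne j}\int_{G_i}\sigma(-\ell_j)\,e^{-F}d\nu.\tag{17}$$

We claim that $\sigma(-\ell_j)\le2(\eta+\ell_i)$ on $G_i$. Since $P$ is bounded with nonempty interior, Farkas' lemma shows that $P^\circ$ is the cone generated by $\ell_1,\dots,\ell_m$. So we can write
$$\hat w-\eta=\sum_lb_l\ell_l,\qquad b_l\ge0 .$$
Evaluating at a fixed point of the relative interior of $\Gamma_j$ gives $\sum_{l\ne j}b_l\le C(\eta+\zeta)$. For small $\zeta$ and large $t_*$, both this sum and $\eta$ are at most $1/4$. Taking norms then gives $b_j\ge1/2$. At a point of $G_i$ with $\ell_j<0$, we conclude that $0\le\hat w\le\eta+\ell_j/2+\ell_i$. This proves the claim.

By (14) and (15), the last term in (17) is at most
$$Ca(\eta+\varepsilon)(\varepsilon/a+\xi)\lesssim t^{-1/(d+2)}\,t^{-1/2}=t^{\chi-1}.$$
Together with (16), this proves (13).

**Item 3.** By item 2, every neuron that survives the first pruning step has its direction within $\delta_t\lesssim t^{-1/(2d+4)}\log t$ of some $\ell_j$. By item 1, every $j$ occurs when $t$ is large. For large $t$, survivors belonging to the same face are less than $1/\log t$ apart, and survivors belonging to different faces are farther apart than that. So the second step keeps exactly one neuron per face.

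Removing neurons decreases $J$, so the pruned network has $E_+\lesssim t^{-1/2}$ by (8). It also satisfies
$$F\ge\frac{\sqrt t}{\log^2t}\,\sigma(\ell_j-R\delta_t)\quad\text{on }B,\text{ for every }j.$$
Hence $E_-\le C(\delta_t+t^{-1/2}\log^2t+\xi)$. The total is at most $\varepsilon_0$ for large $t_*$. ∎

### B.4 Proof of Theorem 3.6

By Theorem 3.5, Lemma C.6 and continuity in $t$, we can label the neurons so that, for all large $t$,
$$\|\hat w_j-\ell_j\|\lesssim t^{-1/2},\qquad\sqrt t\lesssim a_j\lesssim\sqrt t .$$
By Lemma C.1, $a_j\sim v_j^2\sim\|w_j\|^2$.

Fix $j$. The vector $v_jw_j-a_j\ell_j$ stays bounded. So the restriction $b_t$ of $v_jw_j$ to the hyperplane $\{\ell_j=0\}$ ranges over a bounded set of affine functions. Moreover,
$$\Lambda:=\partial_{e_j}(v_jw_j)\sim\|\nabla\ell_j\|\,\|w_j\|^2 .$$

Let $\psi(u)$ be $1$ or $u$. We claim that, uniformly over bounded sets of affine functions $f$,
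$$\Lambda\int r\,s_j\,\psi(F_j)f\,d\mu=\int_{\Gamma_j}\rho f\bigg[\int_0^{\sigma(b_t)}\!\varphi_+'\psi\,du+\int_{\sigma(b_t)}^\infty\!\varphi_-'\psi\,du\bigg]d\mathcal H^{d-1}+o(1).\tag{18}$$
It suffices to check this along sequences $t\to\infty$ on which $b_t$ and $f$ converge. Parametrize $\{w_j>0\}$ by
$$x=x'+\Lambda^{-1}\big(u-b_t(x')\big)e_j,\qquad\ell_j(x')=0,\quad u>0 .$$
Then $F_j(x)=u$ and $dx=\Lambda^{-1}dx'\,du$. For fixed $(x',u)$ we have $x\to x'$. There are two cases, up to a null set.

- If $x'$ is in the relative interior of $\Gamma_j$, then eventually the other neurons vanish at $x$, and $x\in P$ exactly when $u\le b_t(x')$.
- If $x'\notin\Gamma_j$, then $\ell_i(x')>0$ for some $i$. So $F_i(x)\to\infty$ and $r(x)\to0$.

Only a bounded set of $x'$ contributes. Also $|r(x)|\lesssim e^{-u}$: off $P$ this follows from (7), and on $P$ the value $u\le b_t(x')$ is bounded. Dominated convergence proves (18).

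Put $u_*=\log(1+e^\lambda)$, and note that $\varphi_+(u)-\varphi_-(u)=u-u_*$. Apply (18) with $\psi=1$ and $f=b_t-u_*$, extended to be constant along $e_j$. The main term is
$$\int_{\Gamma_j}\rho\,(b_t-u_*)\big(\sigma(b_t)-u_*\big)\,d\mathcal H^{d-1},$$
which is positive unless $b_t\equiv u_*$.

Fix $\iota>0$, and call a time *bad* if $\max_{\Gamma_j}|b_t-u_*|\ge\iota$. By compactness, the main term is bounded away from zero at bad times. By (3), at almost every large bad time,
$$-\dot E\ge\|\dot w_j\|^2\gtrsim_\iota v_j^2/\Lambda^2\gtrsim t^{-1/2}.$$
Since $E(\tau)\lesssim\tau^{-1/2}$, the bad times in $[\tau,2\tau]$ have measure $O_\iota(1)$. They therefore have density zero.

Now apply (18) with $\psi(u)=u$ and $f=1$. When $b_t\equiv u_*$, integration by parts shows that the bracket equals
$$-\int_0^{u_*}\varphi_+\,du-\int_{u_*}^\infty\varphi_-\,du=-c_\lambda .$$
Consequently,
$$\frac d{dt}\|w_j\|^4=-4\|w_j\|^2\int rF_j\,d\mu$$
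is bounded, and at times that are not bad it equals $4c_\lambda\mathcal A_j+O(\iota)+o(1)$. Integrating and letting $\iota\to0$ gives $\|w_j\|^4/t\to4c_\lambda\mathcal A_j$. Since $v_jw_j=a_j\hat w_j$, the theorem follows. ∎

### B.5 Proofs of Proposition 3.7 and Theorem 3.8

**Proposition 3.7.** Property (7) holds for the weighted loss, with constants depending on $\omega$. It remains to verify (8) for small $\omega$ and $\xi$.

Enlarge $Z$ to $\{D\le-\varrho\}$ for a small $\varrho>0$. Let $w_k\ne0$, and let $g$ be affine and nonnegative on $P\cap\{w_k\ge0\}$. We show that
$$\int_Zs_kg\,d\nu\le C_3\int_{P\setminus Z}s_kg\,d\nu,\tag{19}$$
with $C_3$ independent of $\omega$.

We may assume that $Z\cap\{w_k\ge0\}$ is nonempty. Let $z$ maximize $g$ on this set, so the left side of (19) is at most $g(z)$. Move from $z$ in the direction $\nabla w_k$, or in any direction if $w_k$ is a positive constant, until reaching a point $z'$ with $D(z')=-\varrho/2$.

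Since $D$ is $1$-Lipschitz, $\|z'-z\|\ge\varrho/2$, and the ball of radius $\varrho/4$ about $z'$ lies in $(P\setminus Z)\cap\{w_k>0\}$. As $g\ge0$ on that ball, $\|\nabla g\|\le4g(z')/\varrho$. Hence $g(z)\le Cg(z')$, and $g\ge g(z')/2$ on the concentric ball of radius $\varrho/8$. The smaller ball has $\nu$-measure at least $c$ when $\xi$ is small. This proves (19).

Taking $g=v_kw_k$ and summing over $k$ gives $\int_ZF\,d\nu\le C_3\int_{P\setminus Z}F\,d\nu$. The derivative of the loss lies in $[r_0,1]$ on $P\setminus Z$ and in $[-\omega,1]$ on $Z$. So both parts of (8) hold when $\omega\le\min\{1,r_0/(2C_3)\}$. ∎

**Theorem 3.8.** For $i\ge2$, fix a compact neighborhood $V_i$ of $P_i$ inside $\operatorname{int}P_{i-1}$. Suppose that $i=1$, or that $V_i\subset\Omega_i\subset P_{i-1}$.

The conditional distribution then satisfies the density conditions for $P_i$, with bounds that do not depend on $\Omega_i$. After the swap, its labels are $0$ outside $P_i$ and $1$ on $P_i\setminus P_{i+1}$, where $P_{h+1}=\emptyset$. So Proposition 3.7 applies with $Z=P_{i+1}$.

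For the stated choice of parameters, with probability at least $1-p/h$, the initialization is well seeded, the sample is $\xi$-accurate, and both labels occur. Theorem 3.5 then gives exactly $m_i$ neurons, and Theorem 3.4 gives the fine-tuning bound.

The kept directions differ from the faces by $o(1/\log t)$. For large $t$, this gives $\Omega_{i+1}\subset P_i$, and $\Omega_{i+1}\supset V_{i+1}$ if $i<h$. The induction therefore continues. The set $\Omega_{h+1}\subset P_h$ carries only one label, so the procedure stops there.

The alternating family $(P_i)$ is a polytope-basis cover by the definition of the labels. Its $\sum_im_i$ face hyperplanes are distinct, because the nesting is strict. Suppose another cover omitted one of them. Near a generic point of the corresponding face, its signed count would be constant while the label changes, which is impossible. So every cover has at least $\sum_im_i$ faces. ∎

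## C. Additional Lemmas

Throughout this appendix, $\theta$ is admissible and $\nu$ is $\xi$-accurate.

**Lemma C.1.** *Gradient flows exist for all $t\ge0$. Each conserves $v_k^2-\|w_k\|^2$, preserves admissibility, and satisfies $\dot E=-\|\dot\theta\|^2$ almost everywhere.*

*Proof.* The velocities allowed by (3) form an upper semicontinuous set-valued map with nonempty compact convex values. It has linear growth, because $|r|\le1$. Such a differential inclusion has global solutions (Aubin and Cellina, 1984, Chapter 2).

Since $s_kw_k=\sigma(w_k)$, we have $v_k\dot v_k=\langle w_k,\dot w_k\rangle$. This is the conservation law of Du et al. (2018). It gives $\|w_k\|\le|v_k|$, and hence $|\dot v_k|\le R|v_k|$. So $v_k$ cannot change sign.

For each $x$, the derivative $\dot w_k(x)$ vanishes at almost every time at which $w_k(x)=0$. By Fubini's theorem, for almost every $t$ we have $\frac d{dt}\sigma(w_k(x))=s_k(x)\dot w_k(x)$ for $\nu$-almost every $x$. The chain rule and (3) give the last claim. ∎

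**Lemma C.2.** *Let $w,u\in\mathbb R^{d+1}$ be unit vectors with $\beta=\operatorname{dist}(w,\mathbb Ru)>0$, and let $a,b>0$. Then*
$$\int_Be^{-a|w(x)|}dx\le\frac Ca,\qquad\int_Be^{-a|w(x)|-b|u(x)|}dx\le\frac C{ab\beta}.$$

*Proof.* For $\tau\in[\frac12,1]$, the map $(\tau,x)\mapsto X=\tau(x,1)$ has Jacobian $\tau^d$ in absolute value. Replacing $(x,1)$ by $X$ can only increase the integrands. So each integral is at most $2^{d+1}$ times the corresponding integral over $\{\|X\|\le R\}\subset\mathbb R^{d+1}$.

The first bound follows by integrating along $w$. For the second, choose orthonormal coordinates with $\langle u,X\rangle=X_1$ and $\langle w,X\rangle=\langle w,u\rangle X_1+\beta X_2$. Integrate in $X_2$ and then in $X_1$. ∎

**Lemma C.3.**

- (a) *Suppose a unit vector $e$ satisfies $\partial_e\hat w_k\ge c'>0$ for all $k\in I$. Then the integral of $p_Ie^{-F_I/2}$ over any line parallel to $e$ is at most $2/c'$.*
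- (b) $\displaystyle\int p_{[N]}e^{-F}d\nu\le C+\xi A$.

*Proof.* (a) On such a line, $F_I$ is nonnegative and nondecreasing, and $c'p_I\le\partial_eF_I$ almost everywhere. Substitute $u=F_I$.

(b) If $\|\nabla\hat w_k\|\le1/(4R)$, then $|\hat w_k|\ge1/2$ on $B$, so $a_ks_k\le2F_k$ there. These neurons contribute at most $2Fe^{-F}\le1$ to the integrand.

Every other nonzero neuron has $\partial_e\hat w_k\ge1/(4R\sqrt d)$ for one of the $2d$ signed coordinate vectors $e$. Divide these neurons into $2d$ groups accordingly, and apply (a) to each group. This gives $\int p_{[N]}e^{-F}d\mu\le C$. Now use (4). ∎

**Lemma C.4.** *For every $k$,*
$$\operatorname{dist}(w_k,P^\circ)\le\|w_k\|\eta_k,\qquad a_k\eta_k^{d+1}\le C\Big(\int_PF_k\,d\nu+\xi a_k\Big).$$

*Proof.* We may assume $\eta_k>0$. The first claim holds because $\hat w_k-\eta_k\in P^\circ$.

For the second, shrink $P$ by the factor $\eta_k/(4R)$ about a point where $\hat w_k$ is maximal. On this copy of $P$ we have $\hat w_k\ge\eta_k/2$. So $\int_P\sigma(\hat w_k)\,d\mu\ge c\eta_k^{d+1}$. Apply (4) and multiply by $a_k$. ∎

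For the next lemma, fix a $(d-1)$-simplex in the relative interior of each face $\Gamma_j$. Let $\Delta_j$ be its translate by $-C_0\varepsilon e_j$. Let $\Delta_j'\subset\Delta_j$ consist of the points whose barycentric coordinates are all at least $1/(2d)$.

**Lemma C.5.** *There are constants $\varepsilon_1,C_0,C_1,K_0$ such that the following hold whenever $\varepsilon>0$ and $\max\{E,\xi\}\le\varepsilon\le\varepsilon_1$.*

- (a) *$F\le1$ on every $\Delta_j$.*
- (b) *$D(x)\le C_1\varepsilon\,(1+F(x))$ for all $x\in B$.*
- (c) *For $\gamma\in(0,1]$ and $H\ge1$ there is a constant $K=K(\gamma,H)$ with the following property. Put $I=\{k:w_k\ne0,\ \|\hat w_k-\ell_j\|\le K\varepsilon\}$. Then for all $z\in\mathbb R^d$, $y\in\Delta_j'$ and $0\le\tau\le H\varepsilon$,*
$$(F-F_I)\big((1-\gamma)z+\gamma y+\tau e_j\big)\le(1-\gamma)F(z)+2 .$$
- (d) *For each $j$, the neurons with $\|\hat w_k-\ell_j\|\le K_0\varepsilon$ have total slope at least $c/\varepsilon$.*

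*Proof.* By (7), (8), Markov's inequality and $\xi$-accuracy,
$$\mu\big(P\cap\{F>1\}\big)+\mu\big(P^c\cap\{F\le2\}\big)\le C\varepsilon.\tag{20}$$

(a) Suppose $F(y)>1$ for some $y\in\Delta_j$. By convexity, $F>1$ on a closed half-space whose boundary passes through $y$. When $C_0\varepsilon_1$ is small, $P$ contains the cylinder centered at $y$ with axis $e_j$, half-height $C_0\varepsilon$ and a fixed radius. Half of this cylinder lies in the half-space, so $\mu(P\cap\{F>1\})\ge cC_0\varepsilon$. This contradicts (20) for large $C_0$.

(b) Fix $\gamma_0\in(0,\frac12]$ so small that $\rho\ge c$ at $(1-s)y+sx$ for all $y\in P$, $x\in B$ and $0\le s\le\gamma_0$. Let $x\in B$ have $\ell_j(x)>0$, and put $s_0=\gamma_0/(1+F(x))$. We must show that $s_0\ell_j(x)\le C\varepsilon$.

We may assume $s_0\ell_j(x)>2C_0\varepsilon$. Consider the set
$$\{(1-s)y+sx:\ y\in\Delta_j,\ s_0/2\le s\le s_0\}.$$
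It lies in $\{\ell_j>0\}$. By (a) and convexity, $F\le2$ on it. Its $\mu$-measure is at least $cs_0\ell_j(x)$, so (20) gives the claim.

(c) Let $y_1,\dots,y_d$ be the vertices of $\Delta_j$, and write $y=\sum_ib_iy_i$ in barycentric coordinates. We first show that every $k\notin I$ satisfies
$$\tau\,\partial_{e_j}w_k\le\gamma\sum_ib_i|w_k(y_i)|.\tag{21}$$
This is clear if $\partial_{e_j}w_k\le0$. Otherwise $\|\hat w_k+\ell_j\|\ge\|\nabla\ell_j\|$, and therefore
$$\operatorname{dist}(\hat w_k,\mathbb R\ell_j)\ge c\|\hat w_k-\ell_j\|\ge cK\varepsilon .$$
The affine functions that vanish at the $d$ vertices of the untranslated simplex are exactly the multiples of $\ell_j$. Hence
$$\sum_i|\hat w_k(y_i)|\ge c\operatorname{dist}(\hat w_k,\mathbb R\ell_j)-dC_0\varepsilon\ge\frac{2dH\varepsilon}\gamma$$
for large $K$. Since $b_i\ge1/(2d)$ and $\tau\partial_{e_j}\hat w_k\le H\varepsilon$, this proves (21).

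At $x=(1-\gamma)z+\gamma y+\tau e_j$, inequality (21) gives
$$\sigma(w_k(x))\le(1-\gamma)\,\sigma(w_k(z))+2\gamma\sum_ib_i\,\sigma(w_k(y_i)).$$
Multiply by $v_k$, sum over $k\notin I$, and use (a).

(d) Choose $H\geq 1$ with $(H-C_0)\min_i\|\nabla\ell_i\|\ge4C_1$, and put $K_0=K(1,H)$. Take $y\in\Delta_j'$ and $x=y+H\varepsilon e_j$, which lies in $B$ for small $\varepsilon_1$. Part (b) gives $F(x)\ge3$. Part (c) with $\gamma=1$ then gives $F_I(x)\ge1$. On the other hand, $\hat w_k(x)\le(H+RK_0)\varepsilon$ for every $k\in I$. So $\sum_{k\in I}a_k\ge c/\varepsilon$. ∎

**Lemma C.6.** *Along a gradient flow,*
$$\frac d{dt}\|w_k\|^2\le C\int_{P^c}F_ke^{-F}d\nu .$$
*Moreover, $\|\theta(t)\|^2\le\|\theta(0)\|^2+Ct$ for all $t$, and $\|\theta(t)\|^2\le\|\theta(0)\|^2+CN\sqrt t$ for $t\le\xi^{-2}$.*

*Proof.* By (3), the derivative equals $-2\int rF_k\,d\nu$. The first claim follows from (7) and (8). By Lemma C.1, $v_k^2$ has the same derivative as $\|w_k\|^2$. Summing over $k$ and using $Fe^{-F}\le1$ gives the second claim.

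For the third, note that $F_ke^{-F}\le e^{-a_k|\hat w_k(x)|/2}$. By Lemma C.2 and (4),
$$\frac d{dt}\|w_k\|^2\le C\big(\|w_k\|^{-2}+\xi\big).$$
For $t\le\xi^{-2}$, the right side is at most $Ct^{-1/2}$ whenever $\|w_k\|^2\ge\sqrt t$. Hence $\|w_k(t)\|^2\le\|w_k(0)\|^2+C\sqrt t$. Summing over $k$ completes the proof. ∎
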